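# On the possible sample complexities of blind comparison tests

Claude

*Autonomous unpublished manuscript*

A comparison test shows a rater a slate of items from two alternatives whose qualities differ by $\epsilon$. The known tests in the Bradley–Terry model need about $\epsilon^{-2}$ trials, or at least $\epsilon^{-4}$. We ask which exponents are possible when the rater may be asked any deterministic question about their ranking that treats the items alike. Such questions correspond to permutation groups. Let $h$ be the least number for which the group is not transitive on $h$-element sets. For a family of noise distributions running from Gumbel to logistic, at every positive transcendental value of its parameter, every informative test has exponent exactly $2h$. The exponent is then 2, 4, 6, 8, 10, or 12, and only the Mathieu groups $M_{12}$ and $M_{24}$ attain 12. For Gumbel noise itself, all six exponents occur. There we prove the same law whenever $h=1$ or $h\ge5$, and for all tests at all slate sizes outside a set of density zero. Whenever the law holds, we give the exact leading coefficient. For logistic noise, every positive even exponent occurs.

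discrete choice | statistical testing | sample complexity | permutation groups

## Significance

Two similar questions to a rater can need very different numbers of trials. We study all deterministic questions about a ranking that treat the items alike, and trace the difference to the symmetries of the question. Under the standard model of discrete choice, we determine exactly which questions achieve the best rate. We also show that, for most slate sizes, only one other rate exists.

---

A taster is given two samples of each of two wines. If asked for the better two, the taster detects a difference $\epsilon$ in about $\epsilon^{-2}$ trials. If asked only to pair up the top two and the bottom two, without saying which pair is which, the taster needs far more. Chierichetti, Kumar, and Tomkins (1) found the exact asymptotic sample complexity of three families of tests of the first kind, and a lower bound of order $\epsilon^{-4}$ for a family of the second kind.

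This contrast raises a question. What makes a test slow, and how slow can an informative test be? Hiding the direction of preference is not the explanation. We will see that ordering three or more items, without saying which end is best, still takes only $\Theta(\epsilon^{-2})$ trials.

Several ingredients of our answer are known. Partial rankings are commonly represented by cosets (2), and formulas for rank probabilities go back to Hoeffding (3) and Savage (4). The principle that a likelihood ratio first changing at order $\epsilon^d$ costs $\epsilon^{-2d}$ samples is familiar from orbit recovery (5), and was recently developed for general latent-variable models (6). That principle does not determine $d$. The difficulty here is to rule out accidental cancellation in the leading term. We do so through an identity linking different noise distributions, and through congruences modulo primes close to the slate size. We know of no earlier classification of these exponents.

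## Formal Model

We follow ref. 1. A slate has $s\ge1$ strong and $w\ge1$ weak items, and $n=s+w$. Each item is scored by an independent noise term, plus $\epsilon$ if it is strong. The rater ranks the items by score, from rank 1 (worst) to rank $n$ (best). The experimenter knows which items are strong, and the rater does not.

The noise has distribution function
$$F_\rho(x)=(1+\rho e^{-x})^{-1/\rho}\quad(\rho>0),\qquad F_0(x)=\exp(-e^{-x}).$$
The Gumbel case $\rho=0$ is the Bradley–Terry model of ref. 1, and $\rho=1$ is logistic noise. Up to reflection and translation, this is the family of Harrington and Fleming (7).

Fix $0<\delta<1/2$. The *sample complexity* $N$ is the least number of independent trials that distinguish a difference of $0$ from a known difference $\epsilon>0$, with both error probabilities at most $\delta$. A test has *exponent* $e$ if $N=\Theta(\epsilon^{-e})$ as $\epsilon\to0$, with all other parameters fixed.

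## Families of Tests

A *test* is a function of the rater's ranking. It is *blind* if two rankings with the same answer still have the same answer after the items are renamed in both. All four families in ref. 1 are blind.

A blind test is described by the group $G\le S_n$ of permutations of the ranks that never change its answer, and every subgroup arises in this way (*Appendix*, section 1). Define
$$h=h(G)=\min\{k\ge1:\ G\text{ is not transitive on the }k\text{-element sets of ranks}\},$$
with $h=\infty$ if there is no such $k$. If $h>\min(s,w)$, the distribution of the answer does not depend on $\epsilon$. Otherwise we call the test *informative*.

Table 1 gives examples. In a *Steiner test*, we fix a Steiner system on the ranks, and the rater reports the collection of item sets that occupy its blocks.

**Table 1.** Blind tests and their exponents, for Gumbel noise and $|s-w|\le1$

| Test | Group | $h$ | Exponent |
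|---|---|---|---|
| Permutation (full ranking) | trivial | 1 | 2 |
| Ordinal($k$) (the $k$th best item) | $S_1\times S_{n-1}$ | 1 | 2 |
| Prefix($k$) (the best $k$ items, $k<n$) | $S_k\times S_{n-k}$ | 1 | 2 |
| Ranking up to reversal ($n\ge3$) | order 2 | 1 | 2 |
| Partition (two unlabeled halves, $n\ge4$) | $S_{n/2}\wr S_2$ | 2 | 4 |
| Steiner $S(2,3,7)$ | $\mathrm{PSL}_3(2)$ | 3 | 6 |
| Steiner $S(3,4,8)$ | $\mathrm{AGL}_3(2)$ | 4 | 8 |
| Steiner $S(4,5,11)$ | $M_{11}$ | 5 | 10 |
| Steiner $S(5,6,12)$ | $M_{12}$ | 6 | 12 |

## Sample Complexity Results

Write $[j]=\{1,\dots,j\}$ and $(x)_k=x(x-1)\cdots(x-k+1)$. For a function of a set of ranks, a bar denotes its average over the $G$-orbit of that set. Put
$$\Lambda_\theta(T)=(1+\theta)^{|T|}\prod_{j=1}^n\frac{j}{j+\theta\,|T\cap[j]|},\qquad W_\rho(G)=\sum_{|T|=h}\left(\frac{\bar\Lambda_\rho(T)-1}{\rho^{h}}\right)^2.$$
We define $W_0(G)$ as the limit at $\rho=0$, which exists. Note that $W_\rho(G)$ does not depend on $s$ or $w$. All proofs are in the *Appendix*.

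**Theorem 1.** *For every $\rho\ge0$, an informative blind test has an exponent, which is an even integer at least $2h$. It equals $2h$ if and only if $W_\rho(G)>0$. In that case*
$$N=(1\pm O(\epsilon))\cdot C\cdot\frac{1}{\epsilon^{2h}}\cdot\operatorname{inverf}(1-2\delta)^2,\qquad C=\frac{8\,(n)_{2h}}{(s)_h\,(w)_h\,W_\rho(G)}.\tag{1}$$

The main question is whether $W_\rho(G)$ can vanish.

**Theorem 2.** *Let $\rho>0$ be transcendental. On every slate, every informative blind test has exponent $2h$. Consequently:*

- *The exponents that occur are exactly $2,4,6,8,10,12$.*
- *Exponent 10 occurs only for $M_{11}$, $M_{23}$, and $\mathrm{P\Gamma L}_2(32)$, with $n=11,23,33$ respectively.*
- *Exponent 12 occurs only for $M_{12}$ and $M_{24}$, with $n=12,24$ respectively.*

*For each fixed $n$, the equality with $2h$ holds for all but finitely many $\rho\ge0$. In particular, it holds for all sufficiently small $\rho>0$.*

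Some restriction on $\rho$ is necessary.

**Proposition 3.** *For logistic noise and every $m\ge1$, there is a blind test with $n=2^m$, $s=1$, and $h=1$ whose exponent is $2m$.*

Thus the Bradley–Terry model needs its own argument.

**Theorem 4.** *For Gumbel noise, an informative blind test has exponent $2h$ in each of the following cases:*

1. *$h=1$ or $h\ge5$.*
2. *$h\ge2$, and either $n-h+1$ is prime or $n-h$ is a prime greater than $h$.*
3. *$n\notin\mathcal E$. Here $\mathcal E$ is a set of integers, independent of the test, that has $O_\gamma(x/\log^\gamma x)$ elements up to $x$ for every $\gamma>0$.*

Theorem 4 has several consequences for the model of ref. 1.

- For every slate, a blind test needs $\Theta(\epsilon^{-2})$ trials if and only if its group is intransitive. Every other informative test needs $\Omega(\epsilon^{-4})$.
- All six exponents occur, as listed in Table 1. For example, with six items of each kind, the strong items form a block of $S(5,6,12)$ with probability $1/7+c\epsilon^6+O(\epsilon^7)$, where $c\ne0$.
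- For all but $O(x/\log x)$ slate sizes $n\le x$, no exponent other than 2 and 4 occurs.
- The set $\mathcal E$ can be taken finite under a standard conjecture on primes in short progressions, stated in the *Appendix*, section 4.

The next bound does not require $n\notin\mathcal E$.

**Theorem 5.** *For Gumbel noise, let $p$ be a prime with $\max(s,w)<p\le n-3$. Every informative blind test has exponent at most $2(n-p+1)$. In particular, for $s=w$ the exponent is at most 12 when $8\le n\le28$, and is $O(n^{0.525})$ in general.*

## Leading Coefficients Compared

For $h=1$ and $\rho=0$, Eq. **1** recovers the three coefficients of ref. 1. The factor $sw$ found there is the first case of $(s)_h(w)_h$. Since each factor $(s-i)(w-i)$ is largest when $|s-w|\le1$, a balanced slate is optimal for every test to which Eq. **1** applies. Moreover, for two such tests with the same $h$, the ratio of their coefficients does not depend on the composition of the slate.

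We also obtain the exact form of the Partition bound.

**Corollary 6.** *For Gumbel noise and $s=w=m\ge2$, the Partition test satisfies Eq.* **1** *with $h=2$ and*
$$C=\frac{32(2m-3)}{mK^2},\qquad K=mD_1^2+mD_2-D_1,\qquad D_k=\sum_{j=m+1}^{2m}j^{-k}.$$

For the Unspecified Tetrad test ($m=2$), this gives $C=81$. The Specified Tetrad test, Prefix(2), has $C=864/49$ and exponent 2. Leaving the pairs unlabeled therefore multiplies the number of trials by asymptotically $147/(32\epsilon^2)$.

## Discussion

The classification is complete for transcendental $\rho$, which includes noise arbitrarily close to Gumbel. For Gumbel noise itself it is not complete. We have not excluded tests with $h\in\{2,3,4\}$ and $n\in\mathcal E$ whose exponent exceeds $2h$, and we know of no such test. Our argument needs primes within a small power of $n$ below $n$. This is not known for every $n$, even under the Riemann hypothesis. Whether 12 bounds the Gumbel exponent for every slate remains open.

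The results concern deterministic questions about ranks. They do not cover randomized questions, or tests that use distances between scores.

## Appendix

### 1. Blind tests and their likelihood ratios

Number the items, and write a ranking as the permutation $\pi$ that sends each rank to its item. Write $\pi\sim\pi'$ if the two rankings give the same answer, and let $G=\{g:\mathrm{id}\sim g\}$.

Blindness gives $\pi\sim\pi'$ if and only if $\pi^{-1}\pi'\in G$. If $g,g'\in G$, then $\mathrm{id}\sim g\sim gg'$, so $G$ is a subgroup. The answers are the cosets $\pi G$. Conversely, reporting $\pi G$ is a blind test for any subgroup $G$.

Let $S$ be the set of ranks of the strong items. It is uniform when $\epsilon=0$. Let $L(S)$ be $\binom ns$ times its probability when the difference is $\epsilon$. A ranking with strong ranks $S$ has probability $L(S)/n!$, so the likelihood ratio of the answer is $\bar L(S)$.

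If $h>\min(s,w)$, then $G$ is transitive on $s$-sets and $\bar L=1$. From now on, assume $h\le\min(s,w)$.

Let $f$ be the noise density, and put $\omega(u)=f(x-\epsilon)/f(x)$ at $x=F_\rho^{-1}(u)$. Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. Changing measure gives Hoeffding's formula (3):
$$L(S)=\mathbb E\prod_{i\in S}\omega(U_i).$$
With $\theta=e^\epsilon-1$, direct calculation gives
$$\omega(u)=\begin{cases}(1+\theta)\,u^\theta,&\rho=0,\\ (1+\theta)\bigl(1+\theta(1-u^\rho)\bigr)^{-1-1/\rho},&\rho>0.\end{cases}$$
Hence $\omega(u)=1+\epsilon\phi_\rho(u)+O(\epsilon^2(1+\log^2u))$ for $0\le\epsilon\le1$, where
$$\phi_\rho(u)=\frac{(1+\rho)u^\rho-1}{\rho},\qquad\phi_0(u)=1+\log u.$$

Use the standard representation $U_i=\prod_{j\ge i}V_j^{1/j}$, with $V_j$ independent and uniform. It gives
$$\mathbb E\prod_{i\in T}(1+\theta)U_i^\theta=\Lambda_\theta(T).$$
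For Gumbel noise, therefore, $L=\Lambda_\theta$, which is Savage's formula (4). For every $\rho$, the formulas above show that $L$ is real analytic in $\epsilon$.

### 2. Proof of Theorem 1

**The leading term.** Put $\psi(T)=\mathbb E\prod_{i\in T}(\omega(U_i)-1)$, so that $\bar L(S)=\sum_{T\subseteq S}\bar\psi(T)$.

For $k\ge1$, the mean of $\psi$ over all $k$-sets is the expectation of a product of $k$ independent centered variables, so it is zero. For $k<h$, the $k$-sets form a single orbit. Thus $\bar\psi(T)=0$ whenever $1\le|T|<h$.

Also $\psi(T)=\epsilon^{|T|}c_\rho(T)+O(\epsilon^{|T|+1})$, where $c_\rho(T)=\mathbb E\prod_{i\in T}\phi_\rho(U_i)$. Let $a$ be the restriction of $\bar c_\rho$ to $h$-sets. It has mean zero, and
$$\bar L(S)=1+\epsilon^hJ(S)+O(\epsilon^{h+1}),\qquad J(S)=\sum_{T\subseteq S,\ |T|=h}a(T).\tag{2}$$

**An identity between noise distributions.** Let $\rho>0$. For Gumbel noise at $\theta=\rho$, we have $\omega-1=\rho\phi_\rho$ exactly. Apply the expansion in $\bar\psi$ to that model, with $h$ strong items. Only the empty set and the whole set contribute, so
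$$\bar\Lambda_\rho(T)=1+\rho^h\,\bar c_\rho(T)\qquad(|T|=h).\tag{3}$$
Thus $\sum_Ta(T)^2=W_\rho(G)$. The same equality follows for $\rho=0$ by dominated convergence.

**The second moment.** We use a standard property of discrete harmonic functions (8). For $|X|<h$, the sum $\sum_{T\supseteq X}a(T)$ is $G$-invariant in $X$, so it depends only on $|X|$. It is therefore zero, because $a$ has mean zero. Inclusion–exclusion then gives, for every set $R$ of ranks,
$$J(R^c)=\sum_{X\subseteq R}(-1)^{|X|}\sum_{T\supseteq X}a(T)=(-1)^hJ(R).$$

Take $S$ uniform. Two disjoint $h$-sets lie in $S$ and $S^c$ respectively with probability $\kappa=(s)_h(w)_h/(n)_{2h}>0$. Hence
$$\mathbb EJ(S)^2=(-1)^h\,\mathbb EJ(S)J(S^c)=(-1)^h\kappa\sum_Ta(T)J(T^c)=\kappa\sum_Ta(T)^2.\tag{4}$$

**The order is finite.** Eq. **4** holds for every $G$-invariant function $a$ of mean zero on $h$-sets. Taking $a$ to be the centered indicator of an orbit yields a nonconstant invariant function on $s$-sets. So $G$ has at least two orbits on $s$-sets.

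As $\epsilon\to\infty$, the strong items occupy the top $s$ ranks with probability tending to one. Thus $\bar L$ is not identically 1. By analyticity, $\bar L=1+\epsilon^dJ^*+O(\epsilon^{d+1})$ for some finite $d$ and some $J^*\not\equiv0$. We call $d$ the *order* of the test. By Eqs. **2** and **4**, $d\ge h$, with equality if and only if $W_\rho(G)>0$.

**The number of trials.** Let $\mathbb E_0$ denote expectation under the null, and put
$$\sigma^2=\mathbb E_0(\bar L-1)^2=(1+O(\epsilon))\,\epsilon^{2d}\,\mathbb E_0(J^*)^2.$$
The variable $\log\bar L$ is $O(\sigma)$. Expanding the logarithm, its means under the null and the alternative are $\mp\sigma^2(1+O(\epsilon))/2$. Its variance is $\sigma^2(1+O(\epsilon))$ under both.

Consider the rule that decides by the sign of the summed log likelihood ratios from $N$ trials. By the Berry–Esseen theorem, each of its error probabilities is
$$\Phi\bigl(-(1+O(\epsilon))\,\sigma\sqrt N/2\bigr)+O(N^{-1/2}).$$
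This rule minimizes the sum of the two errors.

Let $z=\sqrt2\operatorname{inverf}(1-2\delta)$, so that $\Phi(-z)=\delta$. Take $N=(1\pm b\epsilon)4z^2/\sigma^2$, rounded, for a large constant $b$. Then $N^{-1/2}=O(\epsilon)$. For small $\epsilon$, both errors are below $\delta$ with the plus sign, and both exceed $\delta$ with the minus sign. Using fewer trials cannot help.

The sample complexity is therefore $(1+O(\epsilon))4z^2/\sigma^2$, and the exponent is $2d$. When $d=h$, Eq. **4** gives Eq. **1**. ∎

### 3. Proofs of Theorem 2 and Proposition 3

**Theorem 2.** Choose an $h$-set $T$ outside the orbit of the top $h$ ranks. The number $\Lambda_\rho(T)/\binom nh$ is the Bradley–Terry probability that $h$ strong items occupy $T$ when the difference is $\log(1+\rho)$. Hence $\bar\Lambda_\rho(T)\to0$ as $\rho\to\infty$.

It follows that $\bar\Lambda_\rho(T)-1$ is a nonzero rational function of $\rho$ with rational coefficients. It has finitely many zeros, all algebraic. At every other $\rho>0$ we have $W_\rho(G)>0$. Since $S_n$ has finitely many subgroups, both assertions about equality with $2h$ follow.

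A group is *$k$-homogeneous* if it is transitive on $k$-sets. We use the following consequence of refs. 9 and 10 and the classification of finite simple groups (11).

> The 4-homogeneous groups of degree $n\ge10$ that do not contain $A_n$ are $M_{11}$, $M_{12}$, $M_{23}$, $M_{24}$, and $\mathrm{P\Gamma L}_2(32)$, of degrees $11,12,23,24,33$. Of these, exactly $M_{12}$ and $M_{24}$ are 5-homogeneous, and none is 6-homogeneous.

An informative test with $h\ge5$ has $n\ge10$, and its group is 4-homogeneous and does not contain $A_n$. It therefore belongs to this list. The groups in Table 1 realize $h=1,\dots,6$. ∎

**Proposition 3.** Let $R$ consist of the ranks $i$ for which $i-1$ has an even binary digit sum. Ask for the set of items whose ranks lie in $R$. The orbits on ranks are $R$ and $R^c$, which have equal size.

For $\rho=1$, the coefficient of $\theta^k$ in $\omega(u)$ is a polynomial in $u$ of degree exactly $k$. Also
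$$\mathbb EU_i^k=\frac{i(i+1)\cdots(i+k-1)}{(n+1)\cdots(n+k)}.$$
So the coefficient of $\theta^k$ in $L(\{i\})$ is a polynomial in $i$ of degree exactly $k$.

We now use Prouhet's classical observation. For a polynomial $P$, the quantity $\sum_{i\in R}P(i)-\sum_{i\notin R}P(i)$ is, up to sign, an iterated difference of $P$ with steps $1,2,\dots,2^{m-1}$. It is zero when $\deg P<m$ and nonzero when $\deg P=m$. The two values of $\bar L$ thus first differ at order $m$, and their mean is 1. The order of the test is $m$. ∎

### 4. Proofs of Theorems 4 and 5

Here $\rho=0$. For a prime $p$ with $n/2<p\le n$, substitute $\theta=pz$ in $\Lambda_\theta$. The only multiple of $p$ in $[n]$ is $p$ itself. So every coefficient of the resulting power series in $z$ has denominator prime to $p$, and
$$\Lambda_{pz}(T)\equiv\frac{1}{1+z\,|T\cap[p]|}\pmod p.\tag{5}$$
This adapts the classical proof, by Bertrand's postulate, that harmonic numbers are not integers.

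For Theorem 4, suppose that $W_0(G)=0$. By Eq. **3**, every orbit $O$ on $h$-sets then satisfies
$$\sum_{T\in O}\Lambda_\theta(T)=|O|+O(\theta^{h+1}).\tag{6}$$
We derive a contradiction in each case.

**The case $h=1$.** Regard $O$ as a set of ranks. The linear coefficient in Eq. **6** gives
$$\sum_{j=1}^n\frac{|O\cap[j]|}{j}=|O|.$$
Take a prime $p\in(n/2,n]$. Only the term $j=p$ can have $p$ in its denominator, so $p$ divides $|O\cap[p]|$. Each orbit therefore contains $[p]$ or is disjoint from it.

There are at least two orbits, so some orbit is disjoint from $[p]$. For that orbit the left side is at most $|O|(n-p)/p<|O|$, a contradiction.

**A congruence for $h\ge2$.** Since $G$ is transitive on $(h-1)$-sets, each of them lies in the same number $k$ of members of $O$. As $O$ is nonempty and is not the only orbit, $1\le k\le n-h$.

Let $p$ be a prime with $n/2<p<n$. Put $q=n-p$, and let $Q$ be the set of the top $q$ ranks. Let $B$ count the members of $O$ with exactly $h-1$ elements in $Q$, and let $e$ count those contained in $Q$. Then
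$$B=k\binom q{h-1}-he\qquad\text{and}\qquad p\mid B.\tag{7}$$

The equality follows by double counting. For the divisibility, Eqs. **5** and **6** give
$$\sum_{T\in O}|T\cap[p]|^i\equiv0\pmod p\qquad(1\le i\le h).$$
The polynomial $P(x)=x(x-2)(x-3)\cdots(x-h)$ has degree $h$ and no constant term. Hence $p$ divides $\sum_{T\in O}P(|T\cap[p]|)=\pm(h-1)!\,B$. Since $p>n/2\ge h$, it divides $B$.

**Case 2.** If $p=n-h+1$ is prime, then $q=h-1$ and $B=k$. This contradicts $1\le k<p$.

If $p=n-h>h$ is prime, take $O$ to be the orbit of $Q$. Then $B=h(k-1)$, so $p\mid k-1$ and thus $k=1$. The members of $O$ containing a fixed $(h-2)$-set then pair up the other $p+2$ ranks. This is impossible because $p$ is odd.

**The case $h\ge5$.** For the five groups listed in section 3, $n-h+1$ equals $7,7,19,19,29$ respectively. All of these are prime, so case 2 applies.

**Case 3.** It remains to treat $h\in\{2,3,4\}$. Let $x$ be large, and put $y=\lceil x^{1/10}\rceil$. We use the following special case of Theorem 1.3 of Koukoulopoulos (12), in which $\varphi$ is Euler's function.

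> There is $c>0$ such that, for every $\gamma>0$, all but $O_\gamma(x/\log^\gamma x)$ positive integers $t\le x$ satisfy
> $$\sum_{\substack{t<p\le t+y\\ p\equiv b\ (\mathrm{mod}\ r)}}\log p\ \ge\ \frac{cy}{\varphi(r)}\quad\text{for all }r\le\log^5x\text{ and all }b\text{ coprime to }r.\tag{8}$$

The cited theorem bounds the number of exceptional pairs $(r,t)$, and the factor $\log^5x$ is absorbed by increasing $\gamma$.

Let $x$ run over the powers of two. Put $n\in(x/2,x]$ in $\mathcal E$ if Eq. **8** fails for $t=n-2y$, and also put all $n$ below a fixed bound in $\mathcal E$. This set has the claimed size.

It is conjectured (see ref. 12) that the sum in Eq. **8** equals $y/\varphi(r)+O_\eta(t^\eta\sqrt{y/r})$ for every $\eta>0$ and $r\le y\le t$. Under that conjecture, and taking $c<1$, the set $\mathcal E$ is finite.

Now let $n\notin\mathcal E$, and set
$$I=\{q:\ y\le q<2y,\ n-q\text{ is prime}\}.$$
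Then $|I|\ge cy/\log x\ge2$ and $4(2y)^7\le n$. Write $b_q=\binom q{h-1}$.

*Step 1: the ratio $\alpha=B/(p\,b_q)$ is the same for all $q\in I$.* By Eq. **7**, $\alpha$ is a fraction whose denominator divides $b_q\le(2y)^3$. Since $0\le he\le h\binom qh\le q\,b_q$, we have
$$\frac{k-q}{n-q}\le\alpha\le\frac{k}{n-q}.$$
This interval contains $k/n$ and has length less than $4y/n$. Two values of $\alpha$ therefore differ by less than $8y/n\le(2y)^{-6}$. Distinct fractions with denominators at most $(2y)^3$ cannot be so close.

*Step 2: $\alpha$ is an integer.* Write $\alpha=u/v$ in lowest terms, and suppose that a prime $\ell$ divides $v$. For every $q\in I$ we have $\ell\mid b_q$, so $\ell\le q<p$. Eq. **7** gives
$$vhe=(vk-up)\,b_q,$$
and $vk-up$ is prime to $\ell$. Writing $\nu_\ell$ for the $\ell$-adic valuation, we obtain
$$\nu_\ell(b_q)>\nu_\ell(h)\qquad\text{for all }q\in I.\tag{9}$$

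In particular, $\ell$ divides one of $q$, $q-1$, $q-2$. Thus $|I|\le3(y/\ell+1)$, which forces $\ell=O(\log x)$ and so $\ell^4\le\log^5x$.

Choose $q_0\in\{h-1,h\}$ with $n-q_0$ prime to $\ell$. By Eq. **8**, some $q\in I$ satisfies $q\equiv q_0\pmod{\ell^4}$. Since $(h-1)!$ is squarefree, $b_q$ is congruent to $1$ or to $h$ modulo $\ell^3$. As $\nu_\ell(h)\le2$, this contradicts Eq. **9**.

*Step 3: conclusion.* Exactly $p\,b_q$ of the $h$-sets have $h-1$ elements in $Q$. So the nonnegative integers $\alpha$, taken over all orbits, sum to 1. There are at least two orbits, so some orbit $O$ has $\alpha=0$. For every $q\in I$, no member of this orbit has exactly $h-1$ elements in $Q$.

If $h=2$, then $O$ is the edge set of a vertex-transitive graph with no edge between $[p]$ and $Q$. Its components have a common size of at least 2, which divides both $p$ and $n$. This is impossible, since $p$ is prime and $n/2<p<n$.

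If $h\in\{3,4\}$, take $q<q'$ in $I$, with corresponding sets $Q\subset Q'$. Fix $i_0\in Q'\setminus Q$ and an $(h-3)$-set $X\subset Q$. For each $i\in Q\setminus X$, there are $k$ ranks $j$ with $X\cup\{i_0,i,j\}\in O$.

Every such $j$ lies in $Q'$, since otherwise this member has exactly $h-1$ elements in $Q'$. It lies outside $Q$, since otherwise the member has exactly $h-1$ elements in $Q$. Each $j$ arises from at most $k$ values of $i$. Hence
$$q-h+3\le q'-q-1,$$
so $q'\ge2q\ge2y$. This contradicts $q'\in I$ and completes the proof of Theorem 4. ∎

**Exponents for most slate sizes.** If an informative test has $h\ge3$, its group is 2-homogeneous, hence primitive, and does not contain $A_n$. Only $O(x/\log x)$ integers $n\le x$ are degrees of such primitive groups (13). Together with case 3, this shows that only the exponents 2 and 4 occur for all but $O(x/\log x)$ sizes $n\le x$.

**Theorem 5.** If $G$ is intransitive, the exponent is 2. Suppose that $G$ is transitive, and note that $p>n/2$.

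We first show that $p\nmid|G|$. Otherwise $G$ contains a $p$-cycle. In a nontrivial block system, both the number of blocks and their size are less than $p$, so this cycle would act trivially. Hence $G$ is primitive. By Jordan's theorem, a primitive group containing a $p$-cycle with $p\le n-3$ prime contains $A_n$ (ref. 14, Theorem 13.9). The test would then be uninformative.

Put $q=n-p$, and suppose that the order exceeds $q+1$. Fix an $s$-set $S$ and let $m_g=|gS\cap[p]|$. Eq. **5** gives
$$\sum_{g\in G}m_g^i\equiv0\pmod p\qquad(1\le i\le q+1).$$
Every $m_g$ lies in $[s-q,s]$, so it is a root of $P(x)=\prod_{i=0}^q(x-s+i)$. Therefore
$$0=\sum_{g\in G}P(m_g)\equiv|G|\,P(0)=\pm|G|\,s(s-1)\cdots(s-q)\pmod p.$$
But $s<p$ and $s-q=p-w\ge1$, so the right side is nonzero modulo $p$. The order is thus at most $q+1$.

For even $n$ from 8 to 28, one of $n-3$ and $n-5$ is a prime greater than $n/2$. For large $x$, the interval $[x-x^{0.525},x]$ contains a prime (15), and we apply this with $x=n-3$. ∎

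### 5. Proof of Corollary 6

The two orbits on pairs of ranks are the $m^2$ pairs that meet both halves and the $m(m-1)$ pairs within a half. Let $Z_j=-\log V_j$, which are independent standard exponential variables. The sums of $\phi_0(U_i)$ over the lower and upper halves are
$$X=m-\sum_{j=1}^{2m}\frac{\min(j,m)}{j}Z_j,\qquad Y=m-\sum_{j=m+1}^{2m}\frac{j-m}{j}Z_j.$$
Their means are $-mD_1$ and $mD_1$, and their covariance is $mD_1-m^2D_2$. The sum of $c_0$ over the first orbit is therefore $\mathbb EXY=-mK$. We have $K>0$, because $mD_1\ge m/2\ge1$.

Thus $a=-K/m$ on the first orbit. Since $a$ has mean zero, $a=K/(m-1)$ on the second. This gives $W_0(G)=K^2(2m-1)/(m-1)$, and substituting in Eq. **1** yields the stated coefficient. ∎
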